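\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts}
\numberwithin{equation}{section}
\begin{document}

\title{A short proof of a characterization of the exponential distribution
by regression of record values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yanev and Ahsanullah (2009) characterized the exponential distribution,
among absolutely continuous distributions whose support is a right
half-line, by an identity between two regressions of a record value on pairs
of other record values. We give a short self-contained proof under their
assumptions. The identity forces the cumulative hazard function to coincide,
near every point, with one of its own tangent lines. We also show that a
single regression suffices when the regressed function is continuous and
strictly monotone. \\

\noindent {\it AMS Subject Classification}. 62G30, 62E10.
\end{abstract}

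\section{Introduction and results}

Several papers identify the exponential distribution from the regression of
a record value on two others, an earlier and a later one. This note gives a
simpler proof of one such result, Theorem~1 of Yanev and Ahsanullah (2009).

Let $R_1<R_2<\ldots$ be the upper record values of a sequence of independent
random variables with a common continuous distribution function $F$. Put
$l_F=\inf\{x:F(x)>0\}$ and $H(x)=-\ln(1-F(x))$. We call $F$ exponential if
\begin{equation}\label{exp}
H(x)=c(x-l_F),\qquad x\ge l_F,
\end{equation}
for some $c>0$. {\it Throughout, $l_F$ is finite and $F$ is strictly
increasing on $[l_F,\infty)$.} This is implicit in Yanev and Ahsanullah
(2009): their regressions are taken at all $l_F<u<v$, and are defined there
only if $0<H(v)-H(u)<\infty$.

We use one standard fact about records: $H(R_1),H(R_2),\ldots$ are
distributed as the partial sums of independent unit exponential variables
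(see Nevzorov (2001)). Fix $r\ge1$ and let $Z_j$ have the beta density
$t^{j-1}(1-t)^{r-1}/B(j,r)$ on $(0,1)$. Then, for $1\le j\le n-1$ and $g$
continuous in $(l_F,\infty)$,
\begin{equation}\label{reg}
E[g(R_n)\mid R_{n-j}=u,R_{n+r}=v]
=E\,G\bigl(H(u)+(H(v)-H(u))Z_j\bigr),
\end{equation}
where $G=g\circ H^{-1}$. This is the version of the regression given by the
usual conditional density, and it is the one meant below.

For a function $h$, write
\[
M(u,v)=\frac{h(v)-h(u)}{v-u},\qquad M'(u,v)=\frac{h'(v)-h'(u)}{v-u},
\]
and let ${}_iM_j$ and ${}_iM'_j$ be their partial derivatives of order $i$
in $u$ and $j$ in $v$. Yanev et al.\ (2008) showed that an exponential $F$
satisfies
\begin{equation}\label{single}
E[h^{(k+r-1)}(R_n)\mid R_{n-k}=u,R_{n+r}=v]
=\frac{{}_{r-1}M_{k-1}(u,v)}{B(k,r)},\qquad l_F<u<v.
\end{equation}
Under conditions on $h$, the converse was obtained by Bairamov et al.\
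(2005) for $k=r=1$ and by Yanev et al.\ (2008) when one covariate is
adjacent to $R_n$. For $k,r\ge2$ the latter paper prescribes the values of
two regressions. Yanev and Ahsanullah (2009) prescribe only their ratio, as
follows.

\medskip
{\bf Theorem 1} (Yanev and Ahsanullah (2009)). {\it Let $2\le k\le n-1$ and
$r\ge1$ be integers. Assume that

(i) $h$ is continuous in $[l_F,\infty)$ and has $k+r-1$ continuous
derivatives in $(l_F,\infty)$;

(ii) ${}_{r-1}M_k(l_F,v)\ne0$ for $v>l_F$.

\noindent Then $F$ is exponential if and only if
\begin{multline}\label{main}
\frac{k-1}{{}_{r-1}M_{k-1}(u,v)}\,
E[h^{(k+r-1)}(R_n)\mid R_{n-k}=u,R_{n+r}=v]\\
=\frac{k+r-1}{{}_{r-1}M'_{k-2}(s,v)}\,
E[h^{(k+r-1)}(R_n)\mid R_{n-k+1}=s,R_{n+r}=v]
\end{multline}
for all $l_F<u<s<v$ at which both denominators are nonzero.}

\medskip
The original statement also lists $k=1$, but (\ref{main}) has no meaning in
that case, since it contains a derivative of order $k-2$. The original also
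assumes that $F$ is absolutely continuous, which we shall not need.

The original proof rests on two results of Yanev et al.\ (2008): recurrences
for the derivatives ${}_iM_j$, and formula (\ref{single}), which is proved
there by a double induction with repeated integration by parts. The
recurrences turn the $u$-derivative of (\ref{main}) into a differential
equation for $H$, which is then integrated.

We keep from these two papers the idea of differentiating in $u$, but need
none of the other steps. Each side of (\ref{main}) is a quotient of two beta
averages, one on the scale of $H(x)$ and one on the scale of $x$. Necessity
is then immediate. Both averages obey the same differentiation rule, and
comparing them gives
\[
H(v)=H(u)+H'(u)(v-u).
\]
We read this with $u$ fixed and $v$ varying, so there is no equation left to
solve. Moreover, one suitable $u$ for each $v$ is enough. This removes the
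proviso ${}_rM_{k-1}(u,v)\ne0$ made in the original proof, which does not
follow from (i) and (ii); see the remark in Section~2. That the right-hand
side of (\ref{single}) is a beta average was pointed out by Yanev (2017),
again with an inductive proof. We obtain it by differentiating an integral,
as in the classical Hermite--Genocchi formula for divided differences.

Yanev (2012) showed, by a considerably longer argument, that (\ref{single})
alone is sufficient for $k,r\ge2$. His theorem requires $\max\{k,r\}$
continuous derivatives of $F$ and further conditions on $F$ and $h$ near
$l_F$, so it does not contain Theorem~1. Yanev (2017) suggested that these
assumptions might be weakened. For strictly monotone functions they can be
dropped.

\medskip
{\bf Theorem 2.} {\it Let $1\le k\le n-1$ and $r\ge1$ be integers, and let
$g$ be continuous and strictly monotone in $(l_F,\infty)$. Then $F$ is
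exponential if and only if
\begin{equation}\label{mono}
E[g(R_n)\mid R_{n-k}=u,R_{n+r}=v]=E\,g(u+(v-u)Z_k),\qquad l_F<u<v.
\end{equation}}

Since $EZ_k=k/(k+r)$, the choice $g(x)=x$ gives Corollary~1 of Yanev (2012)
without its smoothness assumptions.

\medskip
{\bf Corollary.} {\it Let $1\le k\le n-1$ and $r\ge1$ be integers. Then $F$
is exponential if and only if
\[
E[R_n\mid R_{n-k}=u,R_{n+r}=v]=\frac{ru+kv}{k+r},\qquad l_F<u<v.
\]}

The two theorems are proved, independently of each other, in Sections~2
and~3.

\section{Proof of Theorem 1}

Put $N=k+r-1$. For $f$ continuous in an open interval containing $a<b$,
define
\begin{equation}\label{avg}
A_jf(a,b)=Ef(a+(b-a)Z_j)
=\frac{\int_a^bf(x)(x-a)^{j-1}(b-x)^{r-1}\,dx}{B(j,r)(b-a)^{j+r-1}}.
\end{equation}
This is a continuous function of $(a,b)$.

\medskip
{\bf Lemma.} {\it (a) We have
$\displaystyle\frac{\partial}{\partial a}A_kf(a,b)
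=\frac{N}{b-a}\,(A_kf-A_{k-1}f)(a,b)$.

(b) Fix $b$ and $j\ge1$. If $A_jf(a,b)=C$ for all $a$ in an open interval
$J$ to the left of $b$, then $f=C$ on $J$.}

\medskip
{\bf Proof.} Let $I_j(a)$ be the integral in (\ref{avg}). Then
\[
I_j'=-(j-1)I_{j-1}\quad (j\ge2),\qquad I_1'(a)=-f(a)(b-a)^{r-1}.
\]
Part (a) follows from the first formula, the product rule, and
\begin{equation}\label{beta}
\frac{k-1}{B(k,r)}=\frac{N}{B(k-1,r)}.
\end{equation}
In (b), replacing $f$ by $f-C$, we may take $C=0$. Then
$I_j,I_{j-1},\ldots,I_1$ and $f$ vanish in turn on $J$. The lemma is proved.

\medskip
{\bf Proof of Theorem 1.} Let $g=h^{(N)}$ and $G=g\circ H^{-1}$.
Differentiating $M(u,v)=\int_0^1h'(u+t(v-u))\,dt$ under the integral sign,
and doing the same for $M'$, we get
\[
{}_{r-1}M_{k-1}=B(k,r)\,A_kg,\qquad
{}_{r-1}M'_{k-2}=B(k-1,r)\,A_{k-1}g.
\]
By (\ref{reg}) and (\ref{beta}), equation (\ref{main}) is therefore the same
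as
\begin{equation}\label{ratio}
\frac{A_kG(H(u),H(v))}{A_kg(u,v)}
=\frac{A_{k-1}G(H(s),H(v))}{A_{k-1}g(s,v)}.
\end{equation}

{\bf Sufficiency.} Put $D(u,v)=(A_kG-A_{k-1}G)(H(u),H(v))$. Let $\Omega$ be
the open set of pairs $(u,v)$, $l_F<u<v$, at which $D$, $A_kg$ and
$A_{k-1}g$ are all nonzero.

\smallskip
{\it Step 1. If $(u,v)\in\Omega$ and $H$ is differentiable at $u$, then}
\begin{equation}\label{tangent}
H(v)=H(u)+H'(u)(v-u).
\end{equation}
Keep $v$ fixed. The left-hand side of (\ref{ratio}) does not involve $s$ and
the right-hand side does not involve $u$. So, on an open interval about $u$
where neither denominator vanishes, both quotients equal one constant
$\lambda$. That is, for $x$ near $u$,
\[
A_jG(H(x),H(v))=\lambda A_jg(x,v),\qquad j=k-1,\,k.
\]
Differentiate the case $j=k$ at $x=u$, using part (a) of the lemma on each
side:
\[
\frac{NH'(u)}{H(v)-H(u)}\,D(u,v)
=\frac{N\lambda}{v-u}\,(A_kg-A_{k-1}g)(u,v)
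=\frac{N}{v-u}\,D(u,v).
\]
Cancelling $ND(u,v)$ gives (\ref{tangent}).

\smallskip
{\it Step 2. For every $v>l_F$ there is an open interval of points $u$ with
$(u,v)\in\Omega$.}

The function $g$ is not constant on $(l_F,v)$. Otherwise $h$ would be a
polynomial of degree at most $N$ on $[l_F,v]$ and $M$ a polynomial of degree
at most $N-1$, so that ${}_{r-1}M_k(l_F,w)=0$ for $l_F<w<v$, contrary to
(ii). Let $J$ be a component of $\{x\in(l_F,v):g(x)\ne0\}$. By continuity,
$g$ is not constant on $J$ either.

If $D(\cdot,v)$ vanished throughout $J$, then $A_kG(\cdot,H(v))$ would be
constant on $H(J)$ by (a). By (b), $G$ would be constant on $H(J)$, that is,
$g$ would be constant on $J$. Hence $D(\cdot,v)$ has no zero in some open
subinterval of $J$. By (b) with $C=0$, neither $A_kg(\cdot,v)$ nor
$A_{k-1}g(\cdot,v)$ vanishes identically on any open subinterval of $J$.
Shrinking our subinterval twice, we obtain the required one.

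\smallskip
Now fix $v_0>l_F$. The monotone function $H$ is differentiable almost
everywhere, so Step~2 provides a point of differentiability $u$ with
$(u,v_0)\in\Omega$. Since $\Omega$ is open, (\ref{tangent}) holds with this
$u$ for all $v$ near $v_0$. Thus $H$ is affine near each point of
$(l_F,\infty)$, and hence on the whole interval. As $H$ is strictly
increasing and $H(l_F+)=0$, we have (\ref{exp}).

\medskip
{\bf Necessity.} If $H$ is affine, then $A_jG(H(u),H(v))=A_jg(u,v)$ for
every $j$, so both sides of (\ref{ratio}) equal $1$. Theorem~1 is proved.

\medskip
{\bf Remark.} Let $l_F=0$ and $h^{(N)}(x)=\min\{x,1\}$. Then (i) holds, and
so does (ii), because
\[
{}_{r-1}M_k(0,v)=\int_0^{\min\{1,1/v\}}t^k(1-t)^{r-1}\,dt>0.
\]
However, ${}_rM_{k-1}(u,v)=0$ for all $1<u<v$. The original proof divides by
this derivative, whereas the proof above applies without change.

\section{Proof of Theorem 2}

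{\bf Sufficiency.} We use a chord argument familiar from the theory of
convex functions (see Hardy et al.\ (1952), Chapter~III). Suppose that $H$
is not affine. Then on some $[a,b]\subset(l_F,\infty)$ it differs from the
affine function $L$ that agrees with it at $a$ and $b$. Let $(u,v)$ be a
component of $\{x\in(a,b):H(x)\ne L(x)\}$. Then $L-H$ vanishes at $u$ and
$v$ and has one strict sign between them. For $0<t<1$ put
\[
x_t=u+t(v-u),\qquad y_t=H^{-1}\bigl(H(u)+t(H(v)-H(u))\bigr).
\]
We have $H(y_t)-H(x_t)=L(x_t)-H(x_t)$. Since $H$ and $g$ are strictly
monotone, $g(y_t)-g(x_t)$ has one strict sign for $0<t<1$, and so its
expectation at $t=Z_k$ is nonzero. By (\ref{reg}), this expectation is the
difference of the two sides of (\ref{mono}), a contradiction. Hence $H$ is
affine, and (\ref{exp}) follows from $H(l_F+)=0$.

\medskip
{\bf Necessity.} If $H$ is affine, (\ref{reg}) with $j=k$ is (\ref{mono}).
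Theorem~2 is proved.

\end{document}
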